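# PAC-Bayesian AUC scoring adapts to smoothness with a fixed Gaussian process prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs posterior that combines the empirical AUC risk with a Gaussian process prior. With a likelihood, a fixed Gaussian prior is typically rate-optimal for one smoothness only. We show that with the AUC risk it is adaptive. A Matérn prior of regularity $\alpha$, never tuned, gives excess risk of order $n^{-2\beta/(2\beta+d)}$ for every Hölder smoothness $\beta<\alpha+d/2$, under an unknown monotone link that need not be continuous. For $d\ge2$ this rate is minimax, and adaptation fails for $\beta>\alpha+d/2$. We also construct one Gaussian prior that attains the rate for all $\beta>0$, up to any prescribed diverging factor. The price of adaptation is a ceiling on the inverse temperature: we locate it up to a constant, and show that above it the posterior can be inconsistent. Our risk bounds also hold for the Expectation-Propagation fixed point of largest evidence.

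## 1 Introduction

In bipartite ranking, one learns from binary labels a score that should place positive instances above negative ones. The usual criterion is the AUC or, equivalently, the probability of misranking a pair. Ridgway et al. (2014) proposed to draw the score from a Gibbs posterior built on the empirical AUC risk. They proved risk bounds for linear scores. For non-linear scores they used a Gaussian process (GP) prior, tuned it by maximising the evidence, and approximated the posterior by Expectation-Propagation (EP), without theoretical guarantees.

We ask whether this prior needs any tuning. Bayesian nonparametrics suggests that it does. A fixed GP prior typically gives the optimal rate only when its regularity matches that of the truth (van der Vaart and van Zanten, 2008, 2011; Castillo, 2008). Adaptation is then obtained from a hyperprior (van der Vaart and van Zanten, 2009) or from empirical Bayes (Szabó et al., 2013). The AUC risk, however, is unchanged by increasing transformations of the score. The posterior may therefore represent the optimal ordering at whatever amplitude, and through whatever link, the prior finds cheapest. We show that this is enough for minimax adaptation, and we determine where it stops working.

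The closest results in ranking concern a regression function that is itself smooth. Clémençon and Robbiano (2011) obtain fast rates with plug-in rules tuned to the smoothness, and Robbiano (2013) makes them adaptive by aggregation. Our bounds need neither step, and assume no smoothness of the regression function and no density for the covariates. For Gibbs posteriors, Guedj and Robbiano (2018) treat additive models. Their fastest rate is $n^{-2\beta/(3\beta+1)}$, at a temperature that depends on $\beta$. Under our assumptions we obtain $n^{-2\beta/(2\beta+1)}$, at a temperature that does not.

Section 2 gives the risk bounds, Section 3 deals with the temperature and with EP, and Section 4 with additive scores. Proofs are in the appendix.

## 2 Theoretical bounds for Gaussian process priors

### 2.1 Notations

We observe $n\ge2$ independent copies $Z_i=(X_i,Y_i)$ of $Z=(X,Y)\sim P$, with values in $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$. For a score $s:\mathcal X\to\mathbb R$, put
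$$\ell_s(z,z')=\tfrac14\left[1-yy'-(y-y')\operatorname{sgn}\{s(x)-s(x')\}\right],\qquad \operatorname{sgn}(0)=0.\tag{1}$$
A misranked pair costs $1$, and a tie between opposite labels costs $1/2$. The AUC risk and its empirical version are
$$R(s)=\mathbb E\,\ell_s(Z,Z'),\qquad R_n(s)=\frac1{n(n-1)}\sum_{i\ne j}\ell_s(Z_i,Z_j).$$
The risk is minimised by $\sigma(x)=\mathbb E(Y\mid X=x)$. We write $\mathcal E(s)=R(s)-R(\sigma)$ and $\mathcal E_n(s)=R_n(s)-R_n(\sigma)$.

The prior $\pi$ is the law of a centred GP with continuous paths on $\mathcal X$, with reproducing kernel Hilbert space $\mathbb H$. We write $\rho(V)=\int V\,d\rho$, and $\mathcal K$ for the Kullback–Leibler divergence. For $\gamma>0$, the Gibbs posterior $\pi_\gamma(ds\mid\mathcal D)\propto e^{-\gamma R_n(s)}\pi(ds)$ minimises
$$F(\rho)=\gamma\rho(R_n)+\mathcal K(\rho,\pi)$$
over all probability measures. Let $\mathcal G$ be the set of Gaussian measures $\rho$ with $\mathcal K(\rho,\pi)<\infty$.

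Let $m$ be the largest integer strictly below $\beta$. The Hölder norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$. Constants $c,C>0$ may change from line to line. They may depend on $d$, $\beta$, the prior and the constant $B$ below, but not otherwise on $P$, nor on $n$, $\gamma$ or $\varepsilon$.

### 2.2 Assumptions and general results

**Definition 2.1.** Assumption **Spread**$(B)$ holds if $\sigma(X)$ has a Lebesgue density bounded by $B$.

This condition comes from Clémençon et al. (2008, Corollary 8). It forces $B\ge1/2$.

**Definition 2.2.** Assumption **Link**$(f,B)$ holds if $f(X)$ has a Lebesgue density bounded by $B$, and $\sigma=g\circ f$ for some non-decreasing $g:\mathbb R\to[-1,1]$.

The link $g$ is unknown and may have jumps. We denote by $\mathcal P(\beta,B)$ the set of distributions that satisfy both assumptions for some $f$ with $\|f\|_{C^\beta}\le B$.

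**Definition 2.3.** A data-dependent probability measure $\hat\rho$ is a *near-minimiser* if $F(\hat\rho)\le\inf_{\rho\in\mathcal G}F(\rho)+1$.

The Gibbs posterior is a near-minimiser. So is its Gaussian variational approximation, and Section 3.2 gives the same property for EP. **Throughout the paper, $\hat\rho$ is any near-minimiser.**

**Lemma 2.1.** *Assume **Spread**$(B)$ and $0<\gamma\le(n-1)/(256B)$. For any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\gamma\hat\rho(\mathcal E)+\mathcal K(\hat\rho,\pi)\le\inf_{\rho\in\mathcal G}\left\{3\gamma\rho(\mathcal E)+4\mathcal K(\rho,\pi)\right\}+3\log\frac6\varepsilon .$$

The proof follows the PAC-Bayesian scheme of Catoni (2007) and Alquier et al. (2016). Ridgway et al. (2014) reach $\gamma\asymp n$ by assuming that the excess risk controls the variance of the pair loss. As in Clémençon et al. (2008), we only need it to control the variance of the Hoeffding projection.

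To make the bound explicit, define
$$\Gamma(r)=\inf\Big\{\mathcal K(\rho,\pi):\ \rho\in\mathcal G\text{ centred},\ \sup_x\rho\big(s(x)^2\big)\le r^2\Big\}.$$
Lemma A.3 shows that $\Gamma(r)\le-\log\pi(\|s\|_\infty\le r)$. Our complexity measure is
$$\varphi_f^*(\delta)=\inf_{t>0}\ \inf_{h\in\mathbb H:\ \|h-f\|_\infty\le\delta}\left\{\frac{t^2}2\|h\|_{\mathbb H}^2+\Gamma(t\delta)\right\}.\tag{2}$$

**Theorem 2.2.** *Under the assumptions of Lemma 2.1, with probability at least $1-\varepsilon$, for every $f$ satisfying **Link**$(f,B)$ and every $\delta>0$,*
$$\hat\rho(\mathcal E)+\frac{\mathcal K(\hat\rho,\pi)}\gamma\le48B^2\delta^2+\frac{4\varphi_f^*(\delta)+3\log(6/\varepsilon)}\gamma .$$

With $t=1$, and the small-ball exponent in place of $\Gamma$, (2) is the concentration function that governs ordinary GP posteriors (van der Vaart and van Zanten, 2008). Here we may optimise over $t$ and over $f$, and the procedure depends on neither. The optimisation over $t$ has a precursor in the margin bounds of Langford and Shawe-Taylor (2002), which optimise the length of a Gaussian mean.

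### 2.3 Matérn prior

Fix $\alpha>0$, put $a=\alpha+d/2$, and let $\pi$ have covariance
$$\int_{\mathbb R^d}e^{i\langle\xi,x-x'\rangle}(1+|\xi|^2)^{-a}\,d\xi .$$

**Theorem 2.3.** *Let $\beta\ne a$, $b=\min(\beta,a)$, $P\in\mathcal P(\beta,B)$ and $1\le\gamma\le(n-1)/(256B)$. With probability at least $1-\varepsilon$,*
$$\hat\rho(\mathcal E)+\frac{\mathcal K(\hat\rho,\pi)}\gamma\le C\gamma^{-\frac{2b}{2b+d}}+\frac{3\log(6/\varepsilon)}\gamma .$$

With $\gamma=(n-1)/(256B)$, one posterior therefore has rate $n^{-2\beta/(2\beta+d)}$ for all $\beta<\alpha+d/2$, with no logarithmic factor. Integrating over $\varepsilon$ gives the same rate in expectation. In Gaussian regression, the known rate in squared error for this prior is $n^{-2\min(\alpha,\beta)/(2\alpha+d)}$ (van der Vaart and van Zanten, 2011), which is optimal only at $\beta=\alpha$.

Both regimes of Theorem 2.3 are sharp.

**Theorem 2.4.** *Let $d\ge2$.*

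*(i) For $\beta>0$ and $B\ge4$, every estimator $\hat s$, randomised or not, satisfies*
$$\sup_{P\in\mathcal P(\beta,B)}\mathbb E\,\mathcal E(\hat s)\ge c\,n^{-\frac{2\beta}{2\beta+d}} .$$

*(ii) Let $X$ be uniform and $\sigma(x)=x_2-1/2$, so that $P\in\mathcal P(\beta,1)$ for all $\beta$. For the Matérn prior and $1\le\gamma\le(n-1)/256$, with probability at least $1-\exp(-\gamma^{d/(2a+d)})$,*
$$\hat\rho(\mathcal E)\ge c\,\gamma^{-\frac{2a}{2a+d}} .$$

For $d=1$, the threshold $\alpha+d/2$ of Theorem 2.3 is the one that Szabó et al. (2013) found in the white noise model when the amplitude of the prior is estimated by empirical Bayes.

### 2.4 One prior for every smoothness

Saturation can be avoided by letting the spectrum decay slightly faster than any power. Let $(v_n)$ be any non-decreasing sequence with $1\le v_n\le n$ and $v_n\to\infty$. Put
$$w_j=\max\big(d+1,\sqrt{v_{2^j}}\big),\qquad\tau_0=1,\qquad\tau_j=2^{-(w_1+\dots+w_j)} .$$
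For $\nu\in\mathbb Z^d$, let $j(\nu)$ be the smallest $j\ge0$ with $|\nu|_\infty\le2^j$. Let $\pi$ be the law of the stationary process
$$s(x)=\sum_{\nu\in\mathbb Z^d}\tau_{j(\nu)}\big\{z_\nu\cos\langle\nu,x\rangle+z'_\nu\sin\langle\nu,x\rangle\big\},\tag{3}$$
where the $z_\nu,z'_\nu$ are independent $\mathcal N(0,1)$ variables. The series converges uniformly, almost surely, because $w_j\ge d+1$.

**Theorem 2.5.** *Take the prior (3) and $\gamma=n/\sqrt{v_n}$. For every $\beta>0$ and every $B$,*
$$\sup_{P\in\mathcal P(\beta,B)}\mathbb E\,\hat\rho(\mathcal E)\le C\,v_n\,n^{-\frac{2\beta}{2\beta+d}} .$$

This procedure uses no knowledge of $\beta$, $B$ or $g$, and has no data-driven hyper-parameter. The factor $v_n$ may grow as slowly as one wishes.

## 3 Practical implementation

### 3.1 Choice of hyper-parameters

Since $R_n(ts)=R_n(s)$ for $t>0$, neither the evidence $\pi(e^{-\gamma R_n})$ nor the posterior law of the ordering depends on the amplitude of the prior. By Theorem 2.3, the regularity $\alpha$ only has to be large enough.

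The temperature does matter. By shrinking the score, the posterior can also afford rough functions that fit the noise. It does so when $\gamma$ exceeds the range of Theorem 2.3 by a constant factor.

**Theorem 3.1.** *For the Matérn prior, there are constants $B_0,C_0$, depending only on $d$ and $\alpha$, with the following property. Let $B\ge B_0$, let $X$ be uniform and $\sigma(x)=(x_1-1/2)/B$, so that $P\in\mathcal P(\beta,B)$ for all $\beta$. If $\gamma=\theta n$ for a fixed $\theta\ge C_0/B$, then there is $\kappa>0$ such that*
$$\mathbb P\{\hat\rho(\mathcal E)\ge\kappa\}\to1\qquad(n\to\infty).$$

Thus $\gamma\asymp n/B$ separates adaptation from inconsistency, and the failure occurs for a standard prior and a linear regression function. Related overfitting results for the classification loss are due to Grünwald and Langford (2007); see also Zhu et al. (2026). When $B$ is unknown, the choice of $\gamma$ in Theorem 2.5 is safe for all large $n$.

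### 3.2 Expectation-Propagation

Let $\pi_n$ be the prior law of $s_{1:n}=(s(X_1),\dots,s(X_n))$. For each pair $e=(i,j)$ with $Y_i=1$ and $Y_j=-1$, put $u_e=s_i-s_j$. The posterior law of $s_{1:n}$ is proportional to
$$\pi_n\prod_e\phi(u_e),\qquad\phi(u)=e^{-\gamma'\mathbf 1\{u<0\}},\qquad\gamma'=\frac{2\gamma}{n(n-1)} .$$
If $\pi_n$ is degenerate, we work on its support. Pairs for which $u_e$ vanishes there contribute constant factors, which we keep exactly and omit from the notation.

Let $T(u)=(u,u^2)$. An *EP fixed point* is a family of parameters $\lambda_e\in\mathbb R^2$ such that:

- the approximation $q\propto\pi_n\prod_ee^{\lambda_e\cdot T(u_e)}$ and all cavities $q^{\setminus e}\propto q\,e^{-\lambda_e\cdot T(u_e)}$ are proper Gaussian laws;
- each hybrid law, proportional to $q^{\setminus e}\phi(u_e)$, has the same mean and covariance as $q$.

Its evidence is
$$Z_{\rm EP}=\pi_n\Big(\prod_ee^{\lambda_e\cdot T(u_e)}\Big)\prod_eq\big(\phi(u_e)e^{-\lambda_e\cdot T(u_e)}\big).$$
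Predictions use the Gaussian measure $\rho_q$, which draws $s_{1:n}$ from $q$ and then $s$ from the prior given $s_{1:n}$.

**Theorem 3.2.** *For every dataset, GP prior and $\gamma>0$, there is an EP fixed point of largest evidence, and it satisfies $-\log Z_{\rm EP}\le\inf_{\mathcal G}F$. Every fixed point satisfies*
$$F(\rho_q)\le-\log Z_{\rm EP}+\frac{\gamma^2}{8(n-1)^2} .$$
*In particular, if $\gamma\le2(n-1)$, a fixed point of largest evidence gives a near-minimiser.*

All results of Section 2 therefore apply to this fixed point. If another fixed point has log-evidence within $\Lambda$ of the largest, the proof of Lemma 2.1 shows that the upper bounds hold for it with an extra term $2\Lambda/\gamma$. We do not prove that the EP iteration reaches such a point.

The upper bounds also hold, with a factor $2$, for the mean $\bar s$ of $\rho_q$. Indeed, if $\bar s$ ties or reverses a pair, a draw from $\rho_q$ does so with weight at least $1/2$, ties counting one half. Formula (4) below then gives $\mathcal E(\bar s)\le2\rho_q(\mathcal E)$.

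The proof of Theorem 3.2 uses the EP energy of Minka (2001) and Opper and Winther (2005); Minka also used it to argue that fixed points exist. What makes it useful here is that the AUC has of order $n^2$ sites, each of strength at most of order $1/n$. Earlier guarantees concern variational approximations (Alquier et al., 2016), or EP with smooth sites in fixed dimension (Dehaene and Barthelmé, 2018).

## 4 Extension to additive scores

Invariance under all increasing transformations gives more than a free amplitude. Let $\mathcal P_{\rm add}(\beta,B)$ be the set of distributions satisfying **Spread**$(B)$ and **Link**$(f,B)$ with $f(x)=\sum_{l=1}^df_l(x_l)$ and $\|f_l\|_{C^\beta}\le B$. The regression function $\sigma$ is in general neither additive nor continuous. Let $\pi$ be the law of $\sum_lW_l(x_l)$, where the $W_l$ are independent one-dimensional Matérn processes of regularity $\alpha$.

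**Theorem 4.1.** *Let $\beta<\alpha+1/2$, $P\in\mathcal P_{\rm add}(\beta,B)$ and $1\le\gamma\le(n-1)/(256B)$. With probability at least $1-\varepsilon$,*
$$\hat\rho(\mathcal E)\le C\gamma^{-\frac{2\beta}{2\beta+1}}+\frac{3\log(6/\varepsilon)}\gamma .$$
*For $d\ge2$ and $B\ge4$, every estimator has worst-case expected excess risk at least $cn^{-2\beta/(2\beta+1)}$ on this class.*

The one-dimensional rate is attained without estimating the link. In regression, Horowitz and Mammen (2007) reach it by estimating a smooth link, and Giordano et al. (2022) show that centred GP priors are suboptimal for generalised additive models, whose link is not required to be monotone. Compared with Guedj and Robbiano (2018), our rate is faster and the link is free. They allow sparsity and Sobolev components, and their strongest margin condition is implied by **Spread**.

## 5 Conclusion

The AUC Gibbs posterior adapts to smoothness and to an unknown link with a fixed GP prior, and so does its EP approximation of largest evidence. The parameter that needs care is the temperature. We leave open the convergence of the EP iteration, and whether some Gaussian prior removes the factor $v_n$ from Theorem 2.5.

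## References

P. Alquier, J. Ridgway and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *J. Mach. Learn. Res.*, 17, 2016.

M. Arcones and E. Giné. Limit theorems for U-processes. *Ann. Probab.*, 21, 1993.

L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2, 2008.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Stat.*, 36, 2008.

S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. *ICML*, 2011.

G. Dehaene and S. Barthelmé. Expectation propagation in the large data limit. *J. R. Statist. Soc. B*, 80, 2018.

M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

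P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.*, 66, 2007.

B. Guedj and S. Robbiano. PAC-Bayesian high dimensional bipartite ranking. *J. Statist. Plann. Inference*, 196, 2018.

J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Stat.*, 35, 2007.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

T. Minka. Expectation Propagation for approximate Bayesian inference. *UAI*, 2001.

M. Opper and O. Winther. Expectation consistent approximate inference. *J. Mach. Learn. Res.*, 6, 2005.

J. Ridgway, P. Alquier, N. Chopin and F. Liang. PAC-Bayesian AUC classification and scoring. *NIPS*, 2014.

S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electron. J. Stat.*, 7, 2013.

B. Szabó, A. van der Vaart and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 7, 2013.

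A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Stat.*, 36, 2008.

A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Stat.*, 37, 2009.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12, 2011.

X. Zhu, M. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

## A PAC-Bayes bounds for non-linear scores

Below, $N$ denotes a standard Gaussian variable independent of everything else.

### A.1 Proof of Lemma 2.1

Define
$$\Delta_s(x,x')=\tfrac12\big|\operatorname{sgn}\{s(x)-s(x')\}-\operatorname{sgn}\{\sigma(x)-\sigma(x')\}\big|,\qquad D_s(x)=\mathbb E\,\Delta_s(x,X).$$
By (1), $|\ell_s-\ell_\sigma|\le\Delta_s\le1$ and
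$$\mathcal E(s)=\tfrac12\mathbb E\big[|\sigma(X)-\sigma(X')|\,\Delta_s(X,X')\big].\tag{4}$$
The rank function $U_s(x)=\frac12+\frac12\mathbb E\operatorname{sgn}\{s(x)-s(X)\}$ is a non-decreasing function of $s(x)$.

**Lemma A.1.** *Under **Spread**$(B)$, $\ \mathbb E(U_s-U_\sigma)^2(X)\le\mathbb ED_s(X)^2\le8B\,\mathcal E(s)$.*

*Proof.* Clearly $|U_s-U_\sigma|\le D_s$. For fixed $x$, we have $\mathbb P(|\sigma(x)-\sigma(X)|\le u)\le2Bu$. Hence
$$\mathbb E\big[|\sigma(x)-\sigma(X)|\Delta_s(x,X)\big]\ge\int_0^\infty(D_s(x)-2Bu)_+\,du=\frac{D_s(x)^2}{4B}.$$
Integrate over $x$ and use (4). $\square$

**Proposition A.2.** *Under **Spread**$(B)$, for every score $s$ and $|\lambda|\le(n-1)/16$,*
$$\mathbb E\,e^{\lambda\{\mathcal E_n(s)-\mathcal E(s)\}}\le2^{1/4}\exp\{64B\lambda^2\mathcal E(s)/n\}.$$

*Proof.* Put $p=\ell_s-\ell_\sigma$, $p_1(z)=\mathbb Ep(z,Z)$ and $p_2(z,z')=p(z,z')-p_1(z)-p_1(z')+\mathcal E(s)$. Hoeffding's decomposition reads $\mathcal E_n(s)-\mathcal E(s)=V+W$, where
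$$V=\frac2n\sum_i\{p_1(Z_i)-\mathcal E(s)\},\qquad W=\frac1{n(n-1)}\sum_{i\ne j}p_2(Z_i,Z_j).$$
We have $|p_1(z)|\le D_s(x)$, and $e^u\le1+u+u^2$ for $|u|\le1$. With Lemma A.1, this gives
$$\mathbb Ee^{2\lambda V}\le\exp\{16\lambda^2\mathbb Ep_1^2/n\}\le\exp\{128B\lambda^2\mathcal E(s)/n\}.$$

For $W$ we prove an explicit form of a bound of Arcones and Giné (1993). Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$; both are at least $(n-1)/2$. Then $W$ is the average, over subsets $I$ of size $n_1$, of
$$W_I=\frac1{n_1}\sum_{i\in I}G(Z_i),\qquad G(z)=\frac1{n_2}\sum_{j\notin I}p_2(z,Z_j).$$
We have $\int G\,dP=0$ and $|G|\le4$, so $|2\lambda G/n_1|\le1$. Put $\eta=4\lambda^2/n_1$. Conditioning on $(Z_j)_{j\notin I}$, and using Jensen's inequality twice,
$$\mathbb Ee^{2\lambda W}\le\mathbb Ee^{2\lambda W_I}\le\mathbb Ee^{\eta\int G^2dP}\le\int\mathbb Ee^{\eta G(z)^2}P(dz).$$
For fixed $z$, the variable $p_2(z,Z)$ is centred and lies in an interval of length $4$. Hoeffding's lemma gives $\mathbb Ee^{uG(z)}\le e^{2u^2/n_2}$. Therefore
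$$\mathbb Ee^{\eta G(z)^2}=\mathbb Ee^{\sqrt{2\eta}\,NG(z)}\le\mathbb Ee^{4\eta N^2/n_2}=\Big(1-\frac{32\lambda^2}{n_1n_2}\Big)^{-1/2}\le\sqrt2 .$$
The Cauchy–Schwarz inequality concludes. $\square$

We use the standard PAC-Bayesian inequality (Catoni, 2007). If a bounded data-dependent function $V$ satisfies $\mathbb Ee^{V(s)}\le A$ for all $s$, then with probability at least $1-\varepsilon$,
$$\rho(V)\le\mathcal K(\rho,\pi)+\log(A/\varepsilon)\quad\text{for all }\rho .\tag{5}$$

Proposition A.2, with $\lambda=-2\gamma$ and $\lambda=\gamma$, shows that $A=2^{1/4}$ is valid for $V=\gamma\mathcal E-2\gamma\mathcal E_n$ and for $V=\gamma\mathcal E_n-\frac32\gamma\mathcal E$. Apply (5) to both at level $\varepsilon/2$, and put $L=\log(3/\varepsilon)$. For every $\rho\in\mathcal G$,
$$\begin{aligned}\gamma\hat\rho(\mathcal E)+\mathcal K(\hat\rho,\pi)&\le2\{\gamma\hat\rho(\mathcal E_n)+\mathcal K(\hat\rho,\pi)\}+L\\&\le2\{\gamma\rho(\mathcal E_n)+\mathcal K(\rho,\pi)+1\}+L\\&\le3\gamma\rho(\mathcal E)+4\mathcal K(\rho,\pi)+3L+2 .\end{aligned}$$
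Finally, $3L+2\le3\log(6/\varepsilon)$. $\square$

### A.2 Proof of Theorem 2.2

**Lemma A.3.** $\Gamma(r)\le-\log\pi(\|s\|_\infty\le r)$.

*Proof.* Let $\mu$ be $\pi$ conditioned on $\|s\|_\infty\le r$. It is centred, its variances are at most $r^2$, and $\mathcal K(\mu,\pi)$ equals the right-hand side. Take a dense sequence $(x^j)$ in $\mathcal X$. Let $\mu'$ and $\pi'$ be the laws of $(s(x^j))_j$ under $\mu$ and $\pi$. Let $\rho'$ be the centred Gaussian law with the same covariance as $\mu'$.

Gaussian laws maximise entropy for a given covariance. So the marginals on the first $m$ coordinates satisfy
$$\mathcal K(\rho'_m,\pi'_m)\le\mathcal K(\mu'_m,\pi'_m)\le\mathcal K(\mu,\pi).$$
Letting $m\to\infty$ gives $\mathcal K(\rho',\pi')\le\mathcal K(\mu,\pi)$. The measure $\rho(ds)=\frac{d\rho'}{d\pi'}\big((s(x^j))_j\big)\pi(ds)$ has $\mathcal K(\rho,\pi)=\mathcal K(\rho',\pi')$. By continuity of paths it is centred Gaussian, with variances at most $r^2$. $\square$

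Fix $t$ and $h$ as in (2), and a centred $\rho_0\in\mathcal G$ with variances at most $t^2\delta^2$. Let $\rho$ be $\rho_0$ translated by $th$. The Cameron–Martin formula and the symmetry of $\rho_0$ give
$$\mathcal K(\rho,\pi)=\mathcal K(\rho_0,\pi)+t^2\|h\|_{\mathbb H}^2/2 .\tag{6}$$

Under $\rho$, the variable $\{s(x)-s(x')\}/t-\{f(x)-f(x')\}$ is Gaussian. Its mean is at most $2\delta$ in absolute value, and its standard deviation is at most $2\delta$. If $\sigma(x)\ne\sigma(x')$, then $f$ orders $x$ and $x'$ as $\sigma$ does. In that case
$$\rho\big(\Delta_s(x,x')\big)\le\mathbb P\big(|f(x)-f(x')|\le w\big),\qquad w=2\delta(1+|N|).$$
Since $g$ is monotone with values in $[-1,1]$, we have $\int\{g(u+y)-g(u)\}\,du\le2y$ for $y\ge0$. By (4) and the bound on the density of $f(X)$,
$$\rho(\mathcal E)\le B^2\,\mathbb E\int_0^w\!\!\int_{\mathbb R}\{g(u+y)-g(u)\}\,du\,dy\le B^2\,\mathbb Ew^2\le16B^2\delta^2 .$$
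Insert this and (6) in Lemma 2.1, and optimise over $\rho_0$, $h$ and $t$. $\square$

### A.3 Proof of Theorem 2.3 and of the upper bound in Theorem 4.1

We use two facts on the Matérn process (van der Vaart and van Zanten, 2011, Lemma 3 and the description of the Hilbert space in that paper). First, $\mathbb H$ consists of the restrictions of functions in the Sobolev space $H^a(\mathbb R^d)$, and $\|h\|_{\mathbb H}\le C\|h\|_{H^a}$. Second, $-\log\pi(\|s\|_\infty\le r)\le Cr^{-d/\alpha}$ for $r\le1$. By Lemma A.3,
$$\Gamma(k^{-\alpha})\le Ck^d\qquad(k\ge1).\tag{7}$$

Extend $f$ to $\mathbb R^d$, with support in $[-1,2]^d$ and Hölder norm at most $C$. The extension is bounded in the Besov spaces $B^\beta_{\infty,\infty}$ and $B^\beta_{2,\infty}$. So its Littlewood–Paley decomposition $f=\sum_{j\ge0}f^{(j)}$ satisfies
$$\|f^{(j)}\|_\infty+\|f^{(j)}\|_2\le C2^{-j\beta},$$
and $f^{(j)}$ has spectrum in $\{|\xi|\le2^{j+1}\}$. For $k=2^J$, the function $h=\sum_{j\le J}f^{(j)}$ satisfies, since $\beta\ne a$,
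$$\|h-f\|_\infty\le\delta:=Ck^{-b},\qquad\|h\|_{\mathbb H}\le C\sum_{j\le J}2^{j(a-\beta)}\le Ck^{a-b}.$$
Choose $t=k^{-\alpha}/\delta$. Then $t^2\|h\|_{\mathbb H}^2\le Ck^{2a-2\alpha}=Ck^d$. With (7), this gives $\varphi_f^*(\delta)\le Ck^d$. Theorem 2.3 follows from Theorem 2.2 on taking $k$ within a factor $2$ of $\gamma^{1/(2b+d)}$.

For the additive prior, apply this construction in dimension one to each $f_l$, with common $k$, $\delta$ and $t$. The function $h(x)=\sum_lh_l(x_l)$ satisfies $\|h-f\|_\infty\le d\delta$ and $t^2\|h\|^2_{\mathbb H}\le Cdk$. Moreover,
$$\pi(\|s\|_\infty\le dk^{-\alpha})\ge\prod_l\mathbb P(\|W_l\|_\infty\le k^{-\alpha})\ge e^{-Cdk}.$$
Thus $\varphi_f^*(d\delta)\le Cdk$, and we take $k\asymp\gamma^{1/(2\beta+1)}$. $\square$

### A.4 Proof of Theorem 2.5

Fix $J\ge0$. Let $\rho_0$ be the law of (3) with each $\tau_j$ replaced by $\min(\tau_j,\tau_J)$. At most $C2^{jd}$ frequencies have $j(\nu)=j$. So the variances of $\rho_0$ are at most
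$$C\sum_{j\ge0}2^{jd}\min(\tau_j,\tau_J)^2\le C2^{Jd}\tau_J^2=:r^2 .$$
For $u\le1$, we have $\mathcal K(\mathcal N(0,u^2),\mathcal N(0,1))\le\log(1/u)$. Summing over the coefficients,
$$\Gamma(r)\le C\sum_{j<J}2^{jd}\log(\tau_j/\tau_J)\le Cw_J\sum_{j<J}2^{jd}(J-j)\le Cw_J2^{Jd}.$$

Periodise the extension of $f$ from Section A.3. By Jackson's theorem, it equals $\sum_jf^{(j)}$, where $f^{(j)}$ is a trigonometric polynomial with frequencies $|\nu|_\infty\le2^j$ and $\|f^{(j)}\|_\infty\le C2^{-j\beta}$. Parseval's identity gives $\|f^{(j)}\|_{\mathbb H}\le C2^{-j\beta}/\tau_j$. The ratio of two consecutive such bounds is $2^{w_j-\beta}$, which tends to infinity. Hence $h=\sum_{j\le J}f^{(j)}$ satisfies
$$\|h-f\|_\infty\le\delta:=C2^{-J\beta},\qquad\|h\|_{\mathbb H}\le C2^{-J\beta}/\tau_J .$$
With $t=r/\delta$, we get $t^2\|h\|_{\mathbb H}^2\le C2^{Jd}$, and so $\varphi_f^*(\delta)\le Cw_J2^{Jd}$.

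Choose $J$ with $2^J\le\gamma^{1/(2\beta+d)}<2^{J+1}$. Then $2^J\le n$, so $w_J\le(d+1)\sqrt{v_n}$. Once $\sqrt{v_n}\ge512B$, Theorem 2.2 applies. Integrating over $\varepsilon$,
$$\mathbb E\,\hat\rho(\mathcal E)\le C\sqrt{v_n}\,\gamma^{-2\beta/(2\beta+d)}\le Cv_n\,n^{-2\beta/(2\beta+d)}.$$
The finitely many smaller values of $n$ are absorbed in $C$, since $\mathcal E\le1$. $\square$

## B Lower bounds

### B.1 Proof of Theorem 2.4(i) and of the lower bound in Theorem 4.1

Let $p=d$ for the first statement and $p=1$ for the second. Put $k=\lceil n^{1/(2\beta+p)}\rceil$ and $\zeta=c_0k^{-\beta}$. Take smooth functions $\psi_1,\psi_2$, bounded by $1$ and supported in $(0,1)$, such that
$$\psi_1=1\text{ on }[\tfrac18,\tfrac38],\qquad\psi_1=-1\text{ on }[\tfrac58,\tfrac78],\qquad\psi_2=1\text{ on }[\tfrac14,\tfrac34].$$
Let $X$ be uniform on the set of $x$ for which the fractional part of $kx_1$ lies in $[\frac18,\frac38]\cup[\frac58,\frac78]$, and those of $kx_2,\dots,kx_d$ lie in $[\frac14,\frac34]$. For signs $\omega_j$ indexed by $j\in\{0,\dots,k-1\}^p$, define
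$$f_\omega(x)=x_2+\zeta\sum_j\omega_j\,\psi_1(kx_1-j_1)\prod_{l=2}^p\psi_2(kx_l-j_l),\qquad\sigma_\omega=\tfrac12\big(f_\omega-\tfrac12\big).$$
Choose $c_0\le1/4$ so small that $f_\omega-x_2$ has Hölder norm at most $1$.

Let $S$ be the second coordinate of $X$. For every $\omega$, $f_\omega(X)$ is distributed as $S\pm\zeta$, with a fair sign independent of $S$. Its distribution function $G$ does not depend on $\omega$, and its density is at most $2$. The density of $\sigma_\omega(X)$ is at most $4$. So all these distributions belong to the class considered, and $U_{\sigma_\omega}=G\circ f_\omega$.

Call cell $j$ the set where $\lfloor kx_l\rfloor=j_l$ for $l\le p$. On this cell, $U_{\sigma_\omega}$ depends on $\omega$ only through $\omega_j$. Its two possible values differ by
$$G(x_2+\zeta)-G(x_2-\zeta)=\tfrac12\mathbb P(|S-x_2|\le2\zeta)\ge\zeta/2 .$$
We used that $\mathbb P(|S-x_2|\le r)\ge r/2$ for $r\le1/2$ and $x_2$ in the support of $S$. For $r\le1/k$, the interval of the support containing $x_2$ suffices to see this. For larger $r$, the neighbourhood contains $\lfloor rk\rfloor$ full periods.

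Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $2nk^{-p}\zeta^2\le1/8$. The function $U_{\hat s}$ is determined by $\hat s$, since the law of $X$ is fixed. Assouad's lemma gives
$$\max_\omega\mathbb E\|U_{\hat s}-U_{\sigma_\omega}\|^2_{L^2(P_X)}\ge c\zeta^2,$$
and Lemma A.1 concludes. $\square$

### B.2 Proof of Theorem 2.4(ii)

We first show that, for even $k$,
$$\pi(\mathcal E\le ck^{-2a})\le Ce^{-ck^d}.\tag{8}$$
Let $M=\lceil Ak^a\rceil$, with $A\ge1$ a constant chosen below. Put $x^*=x+e_1/k$ if $\lfloor kx_1\rfloor$ is even, and $x^*=x-e_1/k$ otherwise. Up to a null set, this is an involution of $\mathcal X$ that preserves volume and the coordinate $x_2$. Call $x$ *flat* if $|s(x)-s(x^*)|\le32k^{-\alpha}/A$.

*Step 1: an accurate score has many flat points.* Suppose $\mathcal E(s)\le(24M)^{-2}$ and $\|s\|_\infty\le k^{d/2}$. Here $U_\sigma(x)=x_2$. Call $x$ *good* if $|U_s(x)-x_2|\le1/(3M)$. By Lemma A.1 and Markov's inequality, good points have volume at least $7/8$.

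Cut $\mathcal X$ into $M$ equal slabs according to $x_2$. If $x,x'$ are good and $x'$ lies at least two slabs above $x$, then $U_s(x')>U_s(x)$, and so $s(x')>s(x)$. Consider the oscillation of $s$ over the good points of each slab. Treating odd and even slabs separately, these oscillations sum to at most $4\|s\|_\infty$. In at least $7/8$ of the slabs, the oscillation is thus at most $32k^{d/2}/M\le32k^{-\alpha}/A$. A point $x$ of such a slab is flat whenever $x$ and $x^*$ are both good. Flat points therefore have volume at least $5/8$.

*Step 2: many flat points are unlikely under the prior.* For $y\in[0,1/k)^d$, consider the grid $x^j=y+j/k$, $j\in\{0,\dots,k-1\}^d$. Restricting the spectral integral to one period of the trigonometric sum gives
$$\operatorname{Var}_\pi\Big(\sum_jc_js(x^j)\Big)=\int\Big|\sum_jc_je^{i\langle\xi,j\rangle/k}\Big|^2(1+|\xi|^2)^{-a}d\xi\ge ck^{-2\alpha}\sum_jc_j^2 .$$
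So the values of $s$ on the grid are distributed as the sum of white noise of variance $ck^{-2\alpha}$ and an independent Gaussian vector. Conditionally on that vector, the $k^d/2$ pairs $\{x,x^*\}$ of the grid are flat independently, each with probability at most $C/A$. Choose $A$ so that $C/A\le1/8$.

By Hoeffding's inequality, the proportion $Q_y$ of flat grid points satisfies $\pi(Q_y\ge1/4)\le e^{-k^d/64}$. The volume of flat points is the average of $Q_y$ over $y$. If it is at least $5/8$, then $Q_y\ge1/4$ for at least half of the $y$. By Fubini's theorem and Markov's inequality, this has probability at most $2e^{-k^d/64}$. Fernique's theorem gives $\pi(\|s\|_\infty>k^{d/2})\le Ce^{-ck^d}$, and (8) follows.

*Step 3: from the prior to the posterior.* Theorem 2.3 with $\beta=a+1$ gives $\mathcal K(\hat\rho,\pi)\le C\gamma^{d/(2a+d)}$ with the stated probability. For any event $E$, the data-processing inequality gives
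$$\hat\rho(E)\log\frac1{\pi(E)}\le\mathcal K(\hat\rho,\pi)+\log2 .$$
Let $k$ be the smallest even integer above $C'\gamma^{1/(2a+d)}$, for a large constant $C'$. Then (8) implies $\hat\rho(\mathcal E\le ck^{-2a})\le1/2$. Hence $\hat\rho(\mathcal E)\ge ck^{-2a}/2$. $\square$

## C Practical implementation

### C.1 Proof of Theorem 3.1

In this proof, $C$ and $C_1$ depend only on $d$ and $\alpha$. Put
$$c_d=3^{-d}/128,\qquad B_0=2/c_d,\qquad m=(c_dB/2)^2\in[1,B^2],\qquad k=\lceil(n/m)^{1/d}\rceil .$$

*Step 1: a family of Gaussian measures.* Let $\psi$ be smooth, with values in $[0,1]$, supported in $[\frac14,\frac34]^d$ and equal to $1$ on $[\frac13,\frac23]^d$. Divide $\mathcal X$ into $k^d$ cubic cells. For $\omega\in\{-1,0,1\}^{k^d}$, put $h_\omega(x)=\sum_j\omega_j\psi(kx-j)$. The bound $\|h_\omega\|_{H^u}\le Ck^u$ is immediate for $u=0$ and $u=\lceil a\rceil$, and holds for $u=a$ by interpolation.

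Let $t=k^{-\alpha}$. By (7), there is a centred Gaussian measure with variances at most $t^2$ and divergence from $\pi$ at most $Ck^d$. Let $\rho_\omega$ be its translate by $th_\omega$. By (6),
$$\mathcal K(\rho_\omega,\pi)\le C_1k^d .$$

*Step 2: one of them fits the noise.* Let $\hat\omega_j$ be the sign of the sum of the labels in cell $j$. Put $H=\rho_{\hat\omega}(\operatorname{sgn}\{s(X_1)-s(X_2)\})$, and let $H^\pm$ be its value when $Y_1$ is set to $\pm1$. Recall that $|\sigma|\le1/(2B)$. By (1) and exchangeability, and then by averaging over $Y_1$,
$$\mathbb E\rho_{\hat\omega}(\mathcal E_n)\le\frac1{4B}-\frac12\mathbb E(Y_1H)\le\frac1{2B}-\frac14\mathbb E(H^+-H^-).\tag{9}$$

Except with probability $k^{-d}$, the points $X_1$ and $X_2$ lie in different cells, and then $H^+\ge H^-$. Let $S$ be the sum of the labels $Y_i$, $i\ge3$, in the cell of $X_1$. Suppose in addition that $|S|\le1$, and that the bumps equal $1$ at $X_1$ and $0$ at $X_2$. Then $s(X_1)-s(X_2)$ has mean $t\operatorname{sgn}(S\pm1)$ and standard deviation at most $2t$. Hence $H^+-H^-\ge\mathbb P(|N|<1/2)\ge1/3$. The condition on the bumps has probability at least $3^{-d}/2$.

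Given $X_1,X_2$, the sum $S$ has at most $2m$ terms with probability at least $1/2$, by Markov's inequality. Suppose it has $2r$ or $2r+1$ terms, with $r\le m$. They are independent signs with a common mean $\mu$, where $|\mu|\le1/(2B)$. So $|S|\le1$ with conditional probability at least
$$\binom{2r}r4^{-r}(1-\mu^2)^r\ge\frac1{2\sqrt m}\cdot\frac34 .$$
Altogether, $\frac14\mathbb E(H^+-H^-)\ge c_d/\sqrt m-o(1)=2/B-o(1)$.

By (9), $\min_\omega\rho_\omega(\mathcal E_n)$ has expectation at most $-3/(2B)+o(1)$. Changing one observation changes this minimum by at most $4/n$. By McDiarmid's inequality, it is at most $-1/B$ with probability tending to one. For large $n$ we have $k^d\le2n/m$. On that event, provided $\theta\ge C_0/B$ with $C_0=16C_1/c_d^2$,
$$\gamma\hat\rho(\mathcal E_n)+\mathcal K(\hat\rho,\pi)\le-\frac{\theta n}B+\frac{8C_1n}{c_d^2B^2}+1\le-\frac{\theta n}{2B}+1 .\tag{10}$$

*Step 3: accurate scores cannot achieve (10).* The variable $-\mathcal E_n(s)$ is at most the U-statistic with kernel $\Delta_s\in[0,1]$. Let $n_1=\lfloor n/2\rfloor\ge n/3$. Write this U-statistic, following Hoeffding, as an average of means of $n_1$ independent terms. Jensen's inequality and Lemma A.1 give
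$$\mathbb Ee^{-\gamma\mathcal E_n(s)}\le\big\{1+(e^{\gamma/n_1}-1)\mathbb E\Delta_s\big\}^{n_1}\le\exp\big\{ne^{3\theta}\sqrt{8B\mathcal E(s)}\big\}.$$
By (5) and Jensen's inequality, with probability at least $1-1/n$,
$$-\gamma\hat\rho(\mathcal E_n)-\mathcal K(\hat\rho,\pi)\le ne^{3\theta}\sqrt{8B\hat\rho(\mathcal E)}+\log n .$$
Together with (10), this yields $\sqrt{8B\hat\rho(\mathcal E)}\ge\theta e^{-3\theta}/(2B)-o(1)$. $\square$

### C.2 Proof of Theorem 3.2

*Step 1: one site.* For $\eta\in\mathbb R\times(-\infty,0)$, define
$$A_0(\eta)=\log\int e^{\eta\cdot T(u)}du,\qquad A_1(\eta)=\log\int e^{\eta\cdot T(u)}\phi(u)\,du .$$
Since $e^{-\gamma'}\le\phi\le1$, both exponential families are minimal and have this open set as natural parameter space. For such families, the gradient of the log-partition function is a diffeomorphism onto the interior of the convex support (Brown, 1986, Theorem 3.6). Here that interior is $\{\mu\in\mathbb R^2:\mu_2>\mu_1^2\}$. On it, the convex conjugates $A_i^*$ are smooth, and $\eta_i(\mu):=\nabla A_i^*(\mu)$ is the inverse of $\nabla A_i$.

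Put $\Psi=A_1^*-A_0^*$. Let $g_\mu$ be the Gaussian law with moments $\mu$, and $p_\mu=g_\mu(u<0)$. Evaluating the supremum that defines $A_1^*(\mu)$ at $\eta_0(\mu)$, and using Hoeffding's lemma,
$$\Psi(\mu)\ge-\log g_\mu(\phi)\ge\gamma'p_\mu-\gamma'^2/8 .$$
Conversely, Jensen's inequality under $g_\mu$ gives $A_1(\eta)\ge\eta\cdot\mu-\gamma'p_\mu-A_0^*(\mu)$ for every $\eta$. Hence $\Psi(\mu)\le\gamma'p_\mu$.

*Step 2: the EP energy.* For a Gaussian law $q$ equivalent to $\pi_n$, put $\mu_e=q(T(u_e))$ and
$$J(q)=\mathcal K(q,\pi_n)+\sum_e\Psi(\mu_e).$$
We have $F(\rho_q)=\mathcal K(q,\pi_n)+\gamma'\sum_ep_{\mu_e}$, and there are at most $n^2/4$ pairs. Step 1 gives
$$J(q)\le F(\rho_q)\le J(q)+\frac{\gamma^2}{8(n-1)^2}.\tag{11}$$
The function $\Psi$ is bounded and continuous, and $\mathcal K(\cdot,\pi_n)$ has compact sublevel sets among these Gaussian laws. So $J$ attains its minimum. If $\rho\in\mathcal G$ has marginal $q$ on $s_{1:n}$, then $F(\rho_q)\le F(\rho)$ by the data-processing inequality. Thus $\min J\le\inf_{\mathcal G}F$.

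*Step 3: the fixed points are the stationary points.* Parametrise $q$ by its first and second moments, which range over an open set. Each $\mu_e$ is linear in them. The gradient of $\mathcal K(q,\pi_n)$ is the natural parameter of $q$ minus that of $\pi_n$. So $q$ is stationary for $J$ exactly when
$$q\propto\pi_n\prod_ee^{\lambda_e\cdot T(u_e)}\quad\text{with}\quad\lambda_e=\eta_0(\mu_e)-\eta_1(\mu_e).\tag{12}$$

Now take $q$ of this product form, with arbitrary $\lambda_e$. The law of $u_e$ under the cavity has natural parameter $\eta_0(\mu_e)-\lambda_e$. The cavity, the hybrid and $q$ share the same conditional law given $u_e$, which has affine mean and constant covariance. Therefore the cavity is proper and the moments match exactly when $\eta_0(\mu_e)-\lambda_e=\eta_1(\mu_e)$. This is (12).

*Step 4: the evidence.* At a fixed point,
$$\log\pi_n\Big(\prod_ee^{\lambda_e\cdot T(u_e)}\Big)=\sum_e\lambda_e\cdot\mu_e-\mathcal K(q,\pi_n),$$
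$$\log q\big(\phi(u_e)e^{-\lambda_e\cdot T(u_e)}\big)=A_1(\eta_1(\mu_e))-A_0(\eta_0(\mu_e))=-\lambda_e\cdot\mu_e-\Psi(\mu_e).$$
Summing gives $-\log Z_{\rm EP}=J(q)$. A minimiser of $J$ is therefore a fixed point of largest evidence, and both inequalities of the theorem follow from Step 2. $\square$
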